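# A Short Convergence Proof for Pairwise Equalizing with Identical Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short, self-contained proof of the convergence theorem of Nikookhoy, Lu, and Tang for the gossip algorithm *Pairwise Equalizing* (PE). The hypotheses are theirs: the local objectives are continuously differentiable and uniformly strictly convex on $\mathbb{R}^n$, the nodes share feasible smooth convex constraints at which every feasible point is regular, and the links used infinitely often form a connected graph. The conclusion is that every node's estimate converges to the constrained minimizer of the sum of the objectives. The proof centers a Lyapunov function at one cluster point of the iterates and shows, by one induction, that the function cannot increase again once it and the steps are small. It also bypasses two steps that the original argument leaves unproved.**

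## I. Introduction

A basic task for a network of $N$ nodes is to solve

$$\min_{x\in\Omega}\sum_{i=1}^N f_i(x), \tag{1}$$

when all the nodes know the convex set $\Omega$ but only node $i$ is given $f_i$. For this task, Nikookhoy, Lu, and Tang [1] proposed *Pairwise Equalizing* (PE), in which two nodes at a time adopt a common estimate while preserving the sum of their Lagrangian gradients. Their main result [1, Theorem 2] is that PE solves (1) under Assumptions 1 and 2 below. Two things make this delicate: a link may stay idle for arbitrarily long periods, and the Lagrange multipliers are not known in advance to be bounded.

Earlier arguments fall into two groups. Those in the first group were designed for networks. Lu, Tang, Regier, and Bow [2] treat PE for scalar, unconstrained problems. The argument in [1] has two stages, convergence to a consensus and optimality of that consensus, and neither is complete as published. The first stage [1, Proposition 4] infers that the estimates converge because their increments vanish. This does not follow: the bounded sequence $\sin(\log k)$ has square-summable increments and no limit. The proof of the second stage [1, Theorem 1] is omitted. Wu and Lu [3] analyze a related dual gradient method under the same connectivity assumption by tracking the connected components of the accumulated graph. They require strong convexity and a feasible set with nonempty interior.

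The second group concerns Bregman's projection method [4] and related iterations applied in an arbitrary order [5]–[8]. Kiwiel [7] develops a general framework for strictly convex, possibly nondifferentiable costs. The argument closest to ours is that of Lorenz, Schöpfer, and Wenger [8, Theorem 2.7], modeled on Bauschke and Borwein [6]. It passes to the conjugate function, refines a subsequence several times, separates the constraints that a cluster point satisfies from those it violates, and derives a contradiction at the first uses of a violated one. It assumes a strongly convex cost that is finite everywhere, so it does not cover (1) with $\Omega$ absorbed into the cost.

In this paper, we prove [1, Theorem 2] at full strength using one cluster point and one induction. The proof needs no conjugate functions, nested subsequences, component tracking, or optimal multipliers, and optimality of the limit takes one line. Its ingredients have precedents. The Lyapunov function is that of [1], [2], except that each node may have its own reference point. Its decrease is the three-point identity for Bregman distances [4], [9]. Measuring distance to a cluster point is the idea behind [5], [6], [8]. Lemma 3 is a variant, needing no interior point, of the bounds on dual variables in [10] and [3, Proposition 2]. Our contribution is to reduce these ideas to a short and complete argument for PE. The only optimization result we quote is the Karush-Kuhn-Tucker (KKT) theorem, which serves only to show that PE is well-defined.

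Section II states the problem, Section III recalls PE, Section IV contains the entire convergence proof, and Section V concludes. We write $\mathbb{N}=\{0,1,\ldots\}$, $\mathbb{P}=\{1,2,\ldots\}$, and $\|\cdot\|$ for the Euclidean norm. A bold letter denotes an $N$-tuple of vectors, as in $\mathbf{z}=(z_1,\ldots,z_N)$.

## II. Problem Formulation

Let $\mathcal{V}=\{1,\ldots,N\}$, $N\ge2$, be the nodes of an undirected network whose links may vary with time. Node $i$ holds a function $f_i:\mathbb{R}^n\to\mathbb{R}$. Let $F=\sum_{i\in\mathcal{V}}f_i$ and

$$\Omega=\{x\in\mathbb{R}^n: g^{(\ell)}(x)\le0\ \ (1\le\ell\le p),\quad h^{(\ell)}(x)=0\ \ (1\le\ell\le m)\}.$$

The following definition and hypotheses are those of [1].

**Definition 1.** A differentiable $f:\mathbb{R}^n\to\mathbb{R}$ is *uniformly strictly convex* if

$$f(z)-f(x)-\nabla f(x)^T(z-x)\ge\gamma(\|z-x\|),\quad\forall x,z\in\mathbb{R}^n, \tag{2}$$

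for some continuous, strictly increasing, unbounded $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$.

**Assumption 1.**

1. Every $f_i$ is continuously differentiable and uniformly strictly convex.
2. Every $g^{(\ell)}$ is continuously differentiable and convex, and every $h^{(\ell)}$ is affine.
3. The set $\Omega$ is nonempty, and every $x\in\Omega$ is *regular*: the gradients at $x$ of the $h^{(\ell)}$ and of those $g^{(\ell)}$ that vanish at $x$ are linearly independent.

Under Assumption 1, $\Omega$ is closed and convex. For completeness, we give a condensed form of the well-posedness argument in [1].

**Lemma 1.** *Under Assumption 1, every uniformly strictly convex $f$ has exactly one minimizer over $\Omega$.*

*Proof.* For a unit vector $e$, let $\psi(t)=f(te)$. Adding (2) for the points $te$ and $(t+1)e$ in both orders gives $\psi'(t+1)-\psi'(t)\ge2\gamma(1)$. Since $\psi'$ is nondecreasing, $\psi'(t)\ge2\gamma(1)(t-1)-\|\nabla f(0)\|$ for $t\ge0$. This bound does not depend on $e$, so integration shows that $f(x)\to\infty$ as $\|x\|\to\infty$. Hence $f$ attains its minimum over $\Omega$, and strict convexity gives uniqueness. ☐

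In particular, $F$ has a unique minimizer $x^*$ over $\Omega$. Our goal is to show that PE brings every node to $x^*$.

## III. Pairwise Equalizing

This section recalls the algorithm of [1]. Define the local Lagrangians

$$\mathcal{L}_i(x,\mu,\lambda)=f_i(x)+\sum_{\ell=1}^p\mu^{(\ell)}g^{(\ell)}(x)+\sum_{\ell=1}^m\lambda^{(\ell)}h^{(\ell)}(x).$$

Call a triple $(x,\mu,\lambda)\in\Omega\times[0,\infty)^p\times\mathbb{R}^m$ *admissible* if $\mu^{(\ell)}g^{(\ell)}(x)=0$ for all $\ell$. The state of node $i$ at time $k\in\mathbb{N}$ is an admissible triple $(x_i(k),\mu_i(k),\lambda_i(k))$, and we abbreviate

$$y_i(k)=\nabla_x\mathcal{L}_i(x_i(k),\mu_i(k),\lambda_i(k)).$$

With the message passing suppressed, PE reads as follows.

**Algorithm 1** (Pairwise Equalizing [1])**.**

*Initialization:*

1. Each node $i$ takes the admissible triple for which $y_i(0)=0$.

*Operation:* At each time $k\in\mathbb{P}$:

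2. A pair $u(k)=\{a,b\}$ of current neighbors is selected. All other nodes keep their states.
3. Nodes $a$ and $b$ take one and the same admissible triple, chosen so that

$$y_a(k)+y_b(k)=y_a(k-1)+y_b(k-1). \tag{3}$$

**Proposition 1.** *Under Assumption 1, Steps 1 and 3 determine the states uniquely.*

*Proof.* Each step asks for an admissible triple with $\sum_{i\in S}\nabla_x\mathcal{L}_i(x,\mu,\lambda)=c$, for a given vector $c$ and a set $S$ of one or two nodes. After division by $|S|$, these are the KKT conditions for minimizing the uniformly strictly convex function $\frac1{|S|}\big(\sum_{i\in S}f_i(x)-c^Tx\big)$ over $\Omega$. The KKT theorem [11] states that a regular feasible point of a continuously differentiable convex program is a minimizer if and only if it satisfies the KKT conditions with some multipliers, which are then unique. The claim now follows from Lemma 1. ☐

Steps 1–3 immediately give the conservation condition

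$$\sum_{i\in\mathcal{V}}y_i(k)=0,\quad\forall k\in\mathbb{N}. \tag{4}$$

## IV. Convergence Analysis

Throughout this section, Assumption 1 holds and the states are generated by Algorithm 1. We fix one $\gamma$ for which (2) holds for every $f_i$, namely the minimum of the $N$ individual ones. For $z\in\Omega$ and $\mathbf{z}\in\Omega^N$, define

$$D_{i,k}(z)=f_i(z)-f_i(x_i(k))-y_i(k)^T(z-x_i(k)),\qquad V_k(\mathbf{z})=\sum_{i\in\mathcal{V}}D_{i,k}(z_i).$$

Let $\mathbf{x}^*=(x^*,\ldots,x^*)$, and measure the size of step $k\in\mathbb{P}$ by $\delta(k)=V_{k-1}(\mathbf{x}(k))$.

The first lemma shows that $V_k(\mathbf{z})$ controls the distance to $\mathbf{z}$, and that a gossip between nodes with equal reference points cannot increase it.

**Lemma 2.** *For all $i\in\mathcal{V}$, $k\in\mathbb{N}$, and $z\in\Omega$,*

$$D_{i,k}(z)\ge\gamma(\|z-x_i(k)\|)\ge0. \tag{5}$$

*Moreover, if $u(k)=\{a,b\}$ and $\mathbf{z}\in\Omega^N$ satisfies $z_a=z_b$, then*

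$$V_k(\mathbf{z})=V_{k-1}(\mathbf{z})-\delta(k)\le V_{k-1}(\mathbf{z}). \tag{6}$$

*Proof.* Let $(x,\mu,\lambda)$ be the state of node $i$ at time $k$. By convexity and admissibility,

$$\mu^{(\ell)}\nabla g^{(\ell)}(x)^T(z-x)\le\mu^{(\ell)}\big(g^{(\ell)}(z)-g^{(\ell)}(x)\big)\le0.$$

Also, $\nabla h^{(\ell)}(x)^T(z-x)=h^{(\ell)}(z)-h^{(\ell)}(x)=0$. Thus $y_i(k)^T(z-x)\le\nabla f_i(x)^T(z-x)$, and (2) gives (5). In particular, $\delta(k)\ge0$.

Next, expanding the definitions gives

$$V_{k-1}(\mathbf{z})-V_k(\mathbf{z})-\delta(k)=\sum_{i\in\mathcal{V}}\big(y_i(k)-y_i(k-1)\big)^T\big(z_i-x_i(k)\big).$$

The terms of the idle nodes are zero. The terms of $a$ and $b$ cancel by (3), since $z_a-x_a(k)=z_b-x_b(k)$. ☐

The second lemma is a converse to (5). It rests on the fact that a point feasible for one node is feasible for all.

**Lemma 3.** *If $x_i(k)\to z\in\Omega$ along a subsequence, then $D_{i,k}(z)\to0$ along that subsequence.*

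*Proof.* For each $w\in\Omega$, (5) and (6) give $0\le D_{i,k}(w)\le V_k(w,\ldots,w)\le V_0(w,\ldots,w)$. Hence, for each fixed $w\in\Omega$,

$$y_i(k)^T(w-z)=f_i(w)-f_i(z)-D_{i,k}(w)+D_{i,k}(z)$$

is bounded in $k$. Finitely many of the vectors $w-z$ form a basis of $H=\operatorname{span}\{w-z:w\in\Omega\}$. So there is an $M$ with $|y_i(k)^Tv|\le M\|v\|$ for all $v\in H$ and all $k$. Taking $v=x_i(k)-z$ gives

$$0\le D_{i,k}(z)\le f_i(z)-f_i(x_i(k))+M\|x_i(k)-z\|,$$

and the right-hand side tends to zero along the subsequence. ☐

Let $\mathcal{E}_\infty$ be the set of pairs that occur infinitely often in $(u(k))_{k=1}^\infty$. The hypothesis of [1] on the gossiping pattern, credited there to [12], is the following.

**Assumption 2.** The graph $(\mathcal{V},\mathcal{E}_\infty)$ is connected.

The next proposition is the main step, and it does not yet need Assumption 2.

**Proposition 2.** *There is a $\mathbf{z}\in\Omega^N$ such that $V_k(\mathbf{z})\to0$ and $z_a=z_b$ for all $\{a,b\}\in\mathcal{E}_\infty$.*

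*Proof.* By (6), the nonnegative sequence $V_k(\mathbf{x}^*)$ drops by $\delta(k)$ at step $k$. Hence $\delta(k)\to0$ and, by (5), $\mathbf{x}(k)$ is bounded. Let $\mathbf{z}\in\Omega^N$ be a cluster point of $\mathbf{x}(k)$. By Lemma 3, $\liminf_{k\to\infty}V_k(\mathbf{z})=0$.

Choose $r>0$ such that $\|z_i-z_j\|\ge4r$ whenever $z_i\ne z_j$. Then choose $K$ such that

$$V_K(\mathbf{z})<\gamma(r)\qquad\text{and}\qquad\delta(k)<\gamma(r),\quad\forall k>K.$$

Suppose that $k>K$ and $V_{k-1}(\mathbf{z})<\gamma(r)$, and let $u(k)=\{a,b\}$. Applying (5) to the terms of $V_{k-1}(\mathbf{z})$ and of $\delta(k)=V_{k-1}(\mathbf{x}(k))$ gives

$$\|z_i-x_i(k)\|\le\|z_i-x_i(k-1)\|+\|x_i(k)-x_i(k-1)\|<2r,\quad\forall i\in\mathcal{V}.$$

Since $x_a(k)=x_b(k)$, we get $\|z_a-z_b\|<4r$, which forces $z_a=z_b$. Then (6) gives $V_k(\mathbf{z})\le V_{k-1}(\mathbf{z})<\gamma(r)$.

By induction, these conclusions hold for every $k>K$. Thus $z_a=z_b$ for every pair that gossips after time $K$, and $V_k(\mathbf{z})$ is non-increasing from time $K$ on. Since its limit inferior is zero, it tends to zero. ☐

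We can now prove the main theorem of [1].

**Theorem 1** ([1, Theorem 2])**.** *Under Assumptions 1 and 2, the estimates generated by Algorithm 1 satisfy $\lim_{k\to\infty}x_i(k)=x^*$ for every $i\in\mathcal{V}$.*

*Proof.* By Assumption 2, the tuple in Proposition 2 has the form $\mathbf{z}=(z,\ldots,z)$ with $z\in\Omega$. By (5), (4), and the minimality of $x^*$,

$$\sum_{i\in\mathcal{V}}\gamma(\|x^*-x_i(k)\|)\le V_k(\mathbf{x}^*)=V_k(\mathbf{z})+F(x^*)-F(z)\le V_k(\mathbf{z})\to0.$$

Since $\gamma$ is strictly increasing and $\gamma(0)=0$, the theorem follows. ☐

*Remark 1.* By Proposition 2 and (5), under Assumption 1 the estimates converge for every gossiping pattern, though possibly to different limits. This is the assertion left unjustified in the proof of [1, Proposition 4]. Note also that regularity is used only in Proposition 1. Section IV therefore applies without it to any admissible states that obey Steps 1–3.

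*Remark 2.* Lemma 3 does not follow from continuity alone. On the unit disk, take $f_i(x)=\frac12\|x\|^2$, $g^{(1)}(x)=\frac12(\|x\|^2-1)$, and $z=(1,0)$. The admissible state $x=(\cos\theta,\sin\theta)$, $\mu=1/(1-\cos\theta)$ would give $D_{i,k}(z)=2-\cos\theta$, which tends to $1$ as $x\to z$. Lemma 3 shows that PE never produces such a sequence of states. Pauwels [13] studies the analogous obstruction for Legendre functions on curved domains.

## V. Conclusion

We have proved that PE converges under exactly the hypotheses of Nikookhoy, Lu, and Tang. Because the constraints are identical, the Lyapunov function centered at a cluster point takes arbitrarily small values. Once it and the steps are small, only nodes with equal reference points can gossip, so it decreases to zero. Connectivity then makes all the reference points equal, and conservation identifies the limit as the minimizer.
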